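\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cFu}{\mathcal{F}^{\mathrm{u}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P}/\mathsf{poly}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\cdh}{cdh}

\title{From Single Operators to Operator Families:\\
Sharp Scaling Laws for Parameters and Data, and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

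\begin{document}
\maketitle

\begin{abstract}
\noindent A multiple operator map $G[\alpha][u](x)$ depends on a parameter function, an input function and a point. Power-law approximation rates are often available for one of these variables at a time, while the known rates for general families are logarithmic. We determine what the one-variable rates imply for the family. Suppose that, with any two variables frozen, the dependence on the third is approximated to accuracy $\delta$ by ReLU networks of bit size $\delta^{-a_W}$, $\delta^{-a_U}$ or $\delta^{-a_V}$, respectively. No joint regularity is assumed, not even continuity. We prove that the number of bits needed to specify the family in $L^p$ has the sharp exponent $\max\{a_W+a_U+a_V,\,2p\}$. We then find the minimax risk, up to logarithms, as a function of the number of training operators, of inputs per operator and of points per input. In particular, about $\eps^{-\max\{a_W,2\}}$ training operators are necessary and sufficient for error $\eps$, whatever $a_U$ and $a_V$ are. These rates are attained by a model that solves a fitting problem each time it is evaluated. A feedforward network always attains some power law if $\NP\subseteq\Ppoly$. For an explicit Lipschitz family it attains none, unless polynomial-size circuits break Diffie--Hellman key exchange.
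\end{abstract}

\section{Introduction}

Operator learning approximates a map between function spaces, such as the solution operator of a differential equation. When the equation itself varies, the target becomes a family
\[
G:W\longrightarrow\{G[\alpha]:U\to V\}_{\alpha\in W},
\]
where $\alpha$ may be a coefficient, a flux or a source, and the elements of $V$ are functions on a domain $\Omega_V$.

Weihs, Sun, Zhang and Schaeffer \cite{WSZS} separate two ways of treating such a family. One may learn \emph{several single operators}, with no access to $\alpha$ inside the model, or learn one \emph{multiple operator} model that takes $\alpha$ as an input. For the second they introduce the MNO architecture and derive a scaling law by approximating in $\alpha$, $u$ and $x$ one after another. For Lipschitz families the rate they obtain is doubly logarithmic. It has since been improved to a logarithmic rate, which cannot be avoided on that class \cite{WS2}.

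Many specific problems do much better. Power laws are known for a range of solution operators and parameter-to-solution maps \cite{LMK,HSZ,LS,Schaeffer}. It is natural to hope that a family is easy whenever each of its members is easy and the parameter dependence is easy at each fixed input. Tensor product arguments do not give this. Network approximation is nonlinear, and the networks that work for two frozen values of $\alpha$ may have nothing in common. We ask three questions.
\begin{enumerate}[label=\textbf{Q.\arabic*}]
\item Do power laws in each variable separately force a power law for the number of parameters of the family, and with which exponent?
\item How many operators, inputs and evaluation points are then needed to learn the family?
\item Can the family then be represented by one small feedforward network?
\end{enumerate}

\subsection{Key Contributions}

Let $a_W,a_U,a_V$ be the three one-variable exponents, and let $A$ be their sum. The variables are drawn independently from arbitrary probability measures.
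\begin{enumerate}
\item We prove an \textbf{addition law for scaling exponents} (Theorem~\ref{thm:bits}). The family is specified to accuracy $\eps$ in $L^p$ by about $\eps^{-\max\{A,2p\}}$ bits, and no model can do with fewer. In $L^\infty$ the cost is exponential.
\item We obtain the \textbf{minimax scaling law in all three sampling budgets} (Theorem~\ref{thm:data}). With $n_\alpha$ operators, $n_u$ inputs per operator, $n_x$ points per input and noise level $\sigma\le1$, the optimal squared error is, up to logarithms,
\[
n_\alpha^{-\frac{2}{\max\{a_W,2\}}}
+(n_\alpha n_u)^{-\frac{2}{\max\{a_W+a_U,4\}}}
+(n_\alpha n_un_x)^{-\frac{2}{\max\{A,6\}}}
+\Big(\frac{\sigma^2}{n_\alpha n_un_x}\Big)^{\frac{2}{A+2}} .
\]
\item We identify a \textbf{computational barrier between the two regimes} (Theorem~\ref{thm:compute}). The answer to Q.3 is no under the computational Diffie--Hellman assumption, even for Lipschitz families with arbitrarily small exponents. The answer is yes if $\NP\subseteq\Ppoly$, so any unconditional counterexample would prove $\mathsf P\neq\NP$.
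\end{enumerate}
The first two results are unconditional and hold for any number of variables. Table~\ref{tab:summary} lists their consequences for $L^2$ error $\eps$.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
Resource & Necessary and sufficient amount, up to logarithms\\
\midrule
Parameter bits & $\eps^{-\max\{A,4\}}$\\
Training operators & $\eps^{-\max\{a_W,2\}}$\\
Solver calls, that is, pairs $(\alpha,u)$ & $\eps^{-\max\{a_W+a_U,4\}}$\\
Observed values & $\eps^{-\max\{A,6\}}+\sigma^2\eps^{-A-2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of a family in terms of its one-variable exponents.}
\label{tab:summary}
\end{table}

\subsection{Related works}

\paragraph{Multi-operator learning.}
Generalization bounds for MNO under the sampling scheme used here are proved in \cite{WS1} and refined in \cite{WS2}. They contain the entropy of the whole hypothesis class divided by $n_\alpha$. In our setting, a bound of that form would ask for $\eps^{-\max\{A,4\}-2}$ training operators, against the optimal $\eps^{-\max\{a_W,2\}}$. Multi-input operators are studied in \cite{MIONet,Yang}. The rates in these works rest on joint regularity. Our hypothesis is of a different kind, and neither implies the other. Bit complexity is used for single Lipschitz operators in \cite{Lanthaler}.

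\paragraph{From separate to joint complexity.}
Our exponents are known for two classes with special structure. For anisotropic smoothness classes the entropy exponents add \cite{Birge}. For coordinatewise monotone functions of $k$ real variables, Gao and Wellner \cite{GW} found the entropy exponent $\max\{k,(k-1)p\}$, and Han, Wang, Chatterjee and Samworth \cite{HWCS} found the regression rate $n^{-1/k}$. Our theorems show that these formulas need neither smoothness nor order. For classes of sets with finite VC dimension along axis-parallel lines, learnability and laws of large numbers are established in \cite{LM,CM,HMS}. These are the closest precedents for Lemma~\ref{lem:onescale}. To our knowledge, the general exponent formula and the law for nested samples are new.

\paragraph{Methods.}
The upper bounds apply an Occam argument \cite{BEHW} in each variable and divide the effort among scales as in multilevel Monte Carlo \cite{Giles}. The lower bounds use a Latin square pattern, which plays a similar role in multiparty communication complexity \cite{DKW}. Cryptographic obstacles to learning go back at least to \cite{KV}. There a small network exists and is hard to find. In Theorem~\ref{thm:compute}, which uses the protocol of \cite{DH}, the small network does not exist.

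\medskip
Section~\ref{sec:background} fixes the network model and the sampling scheme. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Multiple operator learning}\label{sec:sampling}

We regard a multiple operator map as a real function on a product $X=X_1\times\dots\times X_k$ of probability spaces $(X_i,\mu_i)$, with $k\ge2$. The main case is $(X_1,X_2,X_3)=(W,U,\Omega_V)$. Larger $k$ covers operators with several inputs. We write $X_{\le j}=X_1\times\dots\times X_j$, and $\mu$ for the product measure on $X$ or on $X_{\le j}$.

Training data are nested, as in \cite{WS1}. Take a rooted tree of depth $k$ in which each node of depth $j-1$ has $n_j$ children, so that there are $N_j=n_1\cdots n_j$ nodes of depth $j$. Each node $v$ of depth $j\geq1$ carries an independent draw from $\mu_j$. Reading the draws along the path to $v$ gives a point $Z_v\in X_{\le j}$. At each leaf we observe $Z_v$ and
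\[
Y_v=G(Z_v)+\sigma\zeta_v,
\]
where the $\zeta_v$ are independent standard normal variables. For $k=3$ we have $(n_1,n_2,n_3)=(n_\alpha,n_u,n_x)$.

\subsection{Networks and their size}

Each $X_i$ comes with a fixed finite or countable list of measurable \emph{sensors} $X_i\to[-1,1]$. On a function space these are typically point evaluations, and on $\Omega_V$ they are the coordinates.

\begin{definition}[ReLU network]
A \emph{network} is a finite list of neurons. Each neuron is an affine function of sensors and earlier neurons, possibly followed by a ReLU, and the last neuron is the output. The coefficients are dyadic rationals written out in binary. The \emph{size} is the bit length of the list in a standard prefix-free encoding, or the largest sensor index used if that is greater. The empty network has size $1$ and computes $0$.
\end{definition}

Rounding a network of depth $L$ and width $w$, with $K$ nonzero real weights bounded by $\kappa\geq1$, gives one of size $O(KL\log(2w\kappa/\delta))$ within uniform distance $\delta$. So for networks with polylogarithmic depth and polynomially bounded weights, size and the parameter count of \cite{WSZS} have the same exponent.

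We use four standard facts. The symbol $\clip_I$ denotes projection onto the interval $I$.
\begin{enumerate}[label=\textbf{N.\arabic*}]
\item\label{N1} At most $2^S$ networks have size at most $S$.
\item\label{N2} A network of size $S$ is a $2^{O(S)}$-Lipschitz function of its sensor values. At dyadic sensor values it can be evaluated exactly in polynomial time.
\item\label{N3} A Boolean circuit with $s\ge2$ gates is reproduced by a network with $O(s)$ coefficients and size $O(s\log s)$, through the gates $1-y$ and $\max\{y+z-1,0\}$. This network maps inputs in $[0,1]$ to outputs in $[0,1]$.
\item\label{N4} Let $\kappa\le1/4$ be a power of two. A network of size polynomial in $m+\log(1/\kappa)$ returns the first $m$ binary digits of every $t\in[0,1]$ with $\dist(t,2^{-m}\mathbb Z)\ge\kappa2^{-m}$. It computes $t_0=t$, $\beta_r=\clip_{[0,1]}(2^m\kappa^{-1}(t_{r-1}-\frac12))$ and $t_r=2t_{r-1}-\beta_r$; compare \cite{BMM}.
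\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{Notation, Assumptions and Setting}

Logarithms are to base $2$. We fix exponents $a_1,\dots,a_k>0$ and a constant $B\ge1$, and put $A_j=a_1+\dots+a_j$. Positive constants $c,C$ may change from line to line. They depend only on $k$, $p$, $B$, the exponents and, in lower bounds, the data in Assumption~\ref{M2}.

\begin{enumerate}[label=\textbf{M.\arabic*}]
\item\label{M1} Each $\mu_i$ is a probability measure, and errors are measured under $\mu=\mu_1\times\dots\times\mu_k$.
\item\label{M2} For each $i$ there are a sensor on $X_i$ and an interval on which the law of this sensor has a density bounded between two positive constants.
\end{enumerate}
Assumption~\ref{M2} excludes degenerate measures and is used only for lower bounds.

An \emph{$i$-fiber} of $G$ is a function on $X_i$ obtained by freezing all the other variables.

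\begin{definition}[Separately approximable maps]\label{def:class}
The class $\cF$ consists of the measurable maps $G:X\to[-1,1]$ with the following property. For each $i$, each $i$-fiber $\varphi$ and all $\delta,\eta\in(0,1]$, some network $h$ on $X_i$ satisfies
\[
\size(h)\le B\,\delta^{-a_i}\log^B\!\frac{2}{\delta\eta}
\qquad\text{and}\qquad
\mu_i(|\varphi-h|>\delta)\le\eta .
\]
The subclass $\cFu\subseteq\cF$ consists of the maps for which one can always take $\size(h)\le B\delta^{-a_i}$ and $\sup|\varphi-h|\le\delta$.
\end{definition}

The network $h$ may depend on the frozen variables in an arbitrary way. We prove upper bounds for $\cF$ and lower bounds for $\cFu$, so the results are sharp for both classes.

\begin{remark}[Reading off the exponents]
A uniform power law for the single operators $G[\alpha]$ supplies $a_U$. One for the parametric problems $\alpha\mapsto G[\alpha][u]$ supplies $a_W$. Uniformly Lipschitz outputs on a cube of dimension $d_V$ have $a_V=d_V$ \cite{Yarotsky}. The exceptional set in Definition~\ref{def:class} allows shocks. A function of bounded variation on $[0,1]$ is within $\delta$ of a step function with $O(1/\delta)$ jumps. Replacing the jumps by ramps of total length $\eta$ shows that it has exponent $1$ under Lebesgue measure.
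\end{remark}

\subsection{Main results}

\subsubsection{Scaling law for parameters}

Let $H_p(\eps;\mathcal G)$ be the logarithm of the least number of $L^p(\mu)$ balls of radius $\eps$ that cover a class $\mathcal G$. This is the number of trainable bits that the best possible model needs in order to represent every member of $\mathcal G$ to accuracy $\eps$.

\begin{theorem}[Addition Law]\label{thm:bits}
Let $1\le p<\infty$ and $\gamma=\max\{A_k,(k-1)p\}$. Under Assumption~\ref{M1}, for all small $\eps>0$,
\[
H_p(\eps;\cF)\le\eps^{-\gamma}\log^C(1/\eps).
\]
If Assumption~\ref{M2} also holds, then for all small $\eps>0$,
\[
H_p(\eps;\cFu)\ge\eps^{-\gamma}\log^{-C}(1/\eps)
\qquad\text{and}\qquad
H_\infty(\eps;\cFu)\ge\exp(\eps^{-c}).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofbits}.

\begin{remark}[The approximating model]\label{rem:model}
For $k=3$, one scale of the model works as follows. Draw random probes $u_r\in U$ and $x_s\in\Omega_V$, and store a network for each fiber $\alpha\mapsto G[\alpha][u_r](x_s)$. Given a query $(\alpha,u,x)$, evaluate all stored networks at $\alpha$. For each $s$, fit a small network on $U$ to the values obtained at the $u_r$, and evaluate it at $u$. Then fit a small network on $\Omega_V$ to the values obtained at the $x_s$, and evaluate it at $x$.
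\end{remark}

\begin{remark}[Approximation order]
In \cite{WSZS}, the error of a later stage is multiplied by the number of terms produced by the earlier stages, and the resulting rate depends on the order of the variables. Each fit in Remark~\ref{rem:model} multiplies the error only by a constant. Accordingly, $\gamma$ is symmetric in the variables.
\end{remark}

\subsubsection{Scaling law for data}

For the data of Section~\ref{sec:sampling}, define the minimax risk
\[
\mathcal R(\mathcal G)=\inf_{\widehat G}\ \sup_{G\in\mathcal G}\ \E\|\widehat G-G\|_{L^2(\mu)}^2 .
\]
The infimum is over all estimators, possibly randomized. They may depend on $\mathcal G$, $\sigma$ and the measures $\mu_i$.

\begin{theorem}[Minimax Law for Nested Samples]\label{thm:data}
Let $n_1,\dots,n_k\ge1$ and $0\le\sigma\le1$ be arbitrary, and put
\[
\rho=\sum_{j=1}^kN_j^{-2/\max\{A_j,\,2j\}}+\Big(\frac{\sigma^2}{N_k}\Big)^{2/(A_k+2)} .
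\]
Under Assumption~\ref{M1}, $\mathcal R(\cF)\le C\rho\log^C(2n_1)$. If Assumption~\ref{M2} also holds, then $\mathcal R(\cFu)\ge c\rho\log^{-C}(2n_1)$.
\end{theorem}

The proof is in Section~\ref{sec:proofdata}.

\begin{remark}[Allocating a data budget]\label{rem:design}
The $j$-th term of $\rho$ involves only the first $j$ exponents. Thus the number of operators needed for zero-shot prediction is governed by the parameter dependence alone. For $j<k$, the $j$-th term is also a lower bound, up to logarithms, for every design that uses at most $N_j$ distinct values of the first $j$ variables. Adaptive or crossed designs therefore cannot lower the exponents for training operators and solver calls in Table~\ref{tab:summary}.
\end{remark}

\subsubsection{Feedforward realization}

Let $\size_p(G,\eps)$ be the least size of a network on $X$ within $L^p(\mu)$ distance $\eps$ of $G$. A lower bound on this quantity applies, up to a polynomial, to MNO, MIONet and concatenated DeepONet with ReLU subnetworks, because their products can be emulated by ReLU networks \cite{Yarotsky}.

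For each $n\in\{2,4,8,\dots\}$ fix an $n$-bit prime $q_n>2$ and a generator $w_n$ of $(\mathbb Z/q_n)^\times$. Define $\mathrm{DH}_n(w_n^i,w_n^j)=w_n^{ij}\bmod q_n$. Let $\cdh(n)$ be the least size of a Boolean circuit that computes $\mathrm{DH}_n$ on at least half of its inputs. The computational Diffie--Hellman assumption for circuits implies that, for suitable primes, $\cdh(n)$ has no polynomial bound.

\begin{theorem}[Computational Barrier]\label{thm:compute}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\NP\subseteq\Ppoly$ and that Assumption~\ref{M1} holds. Let $1\le p<\infty$. Then $\size_p(G,\eps)\le C\eps^{-C}$ for all $G\in\cF$ and $0<\eps<1$.
\item Let $W=U$ be the set of $1$-Lipschitz functions $[0,1]\to[-1,1]$, with sensors at the dyadic points ordered by denominator. Let $\Omega_V=[0,1]$ carry Lebesgue measure. There is a probability measure on $W=U$ such that, for every $a>0$, some map $G$ has the following properties. It is Lipschitz in $x$, and in $\alpha$ and $u$ for the uniform norm. It belongs to $\cFu$ with $a_W=a_U=a_V=a$ and some $B$. For all $n\in\{2,4,8,\dots\}$,
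\begin{equation}\label{eq:cdh}
\cdh(n)\le C\big(n+\size_2(G,c\,n^{-C})\big)^C .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofcompute}. By \eqref{eq:cdh}, the map $G$ has no feedforward power law under the Diffie--Hellman assumption. If $\cdh(n)\ge\exp(n^c)$ for large $n$, then $\size_2(G,\eps)\ge\exp(\eps^{-c'})$ for some $c'>0$ and all small $\eps$. The error then decays only logarithmically in the network size, although the family needs only polynomially many bits and samples.

\section{Proofs}\label{sec:proofs}

All minimizations below are over finite ordered sets, and ties are broken by taking the first minimizer. This makes every selection measurable.

\subsection{Proof of Theorem~\ref{thm:bits}}\label{sec:proofbits}

We first build a codebook that is accurate at one scale outside a small set, and then combine the scales. The following deviation bound is standard.

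\begin{lemma}[One-sided deviation]\label{lem:dev}
Let $Z_1,\dots,Z_n$ be independent, with average law $P$ and empirical measure $P_n$. Let $\mathcal E$ be a family of at most $2^{2S}$ measurable sets that contains the empty set. Then $\Delta=\max_{E\in\mathcal E}(P(E)-2P_n(E))$ is nonnegative and $\E\Delta\le3S/n$.
\end{lemma}

\begin{proof}
For each $E$,
\[
\E e^{-nP_n(E)}=\prod_{i=1}^n\big(1-(1-e^{-1})\mathbb P(Z_i\in E)\big)\le e^{-nP(E)/2}.
\]
Hence $\E e^{n\Delta/2}\le2^{2S}$, and Jensen's inequality gives $\E\Delta\le4S\ln2/n$.
\end{proof}

\begin{lemma}[One scale]\label{lem:onescale}
Let $\delta>0$ and $0<\eta\le1$. For each $i$, let $\cN_i$ be a set of at most $2^{S_i}$ measurable functions on $X_i$, where $S_i\ge1$. Call a measurable function on $X_{\le j}$ \emph{admissible} if, for $i\le j$, each of its $i$-fibers is within $\delta$ of a member of $\cN_i$ outside a set of measure at most $\eta$. There is a random finite set $\cD_j$ of functions on $X_{\le j}$ with
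\[
\log|\cD_j|\le(4/\eta)^{j-1}S_1\cdots S_j
\]
such that every admissible $G$ satisfies
\[
\E\min_{g\in\cD_j}\mu(|G-g|>c_j\delta)\le c_j'\eta .
\]
Here $c_1=c_1'=1$, $c_j=2c_{j-1}+3$ and $c_j'=4c_{j-1}'+6$.
\end{lemma}

\begin{proof}
Take $\cD_1=\cN_1$. For $j\ge2$, put $\tau=(c_{j-1}+1)\delta$ and $m=\lceil3S_j/\eta\rceil\le4S_j/\eta$. Draw probes $t_1,\dots,t_m$ from $\mu_j$, independently of each other and of $\cD_{j-1}$. Given $(g_1,\dots,g_m)\in\cD_{j-1}^m$ and $y\in X_{\le j-1}$, let $h_y\in\cN_j$ minimize the fraction of misses
\[
b(h,y)=\frac1m\,\#\{r:|h(t_r)-g_r(y)|>\tau\},
\]
and define $g(y,t)=h_y(t)$. Let $\cD_j$ be the set of all such $g$. Then $\log|\cD_j|\le m\log|\cD_{j-1}|$, which gives the size bound.

Let $G$ be admissible. Each $G(\cdot,t_r)$ is admissible on $X_{\le j-1}$. Choose $g_r\in\cD_{j-1}$ to minimize $\mu(|G(\cdot,t_r)-g_r|>c_{j-1}\delta)$. Let $h_y^*\in\cN_j$ minimize $\mu_j(|G(y,\cdot)-h|>\delta)$, and note that $h_y^*$ does not depend on the probes. A miss of $h_y^*$ at $t_r$ forces
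\[
|h_y^*(t_r)-G(y,t_r)|>\delta\qquad\text{or}\qquad|G(y,t_r)-g_r(y)|>c_{j-1}\delta .
\]
Admissibility and the induction hypothesis therefore give
\begin{equation}\label{eq:miss}
\E\int b(h_y^*,y)\,d\mu(y)\le(1+c_{j-1}')\eta .
\end{equation}

Apply Lemma~\ref{lem:dev} to the probes and the sets $\{|h-h'|>2\tau\}$ with $h,h'\in\cN_j$. The resulting $\Delta$ has $\E\Delta\le\eta$. If $|h_y-h_y^*|>2\tau$ at a probe, then one of the two functions misses there. Since $b(h_y,y)\le b(h_y^*,y)$, this happens at a fraction at most $2b(h_y^*,y)$ of the probes. So $\mu_j(|h_y-h_y^*|>2\tau)\le4b(h_y^*,y)+\Delta$ for every $y$, and
\[
\mu_j\big(|G(y,\cdot)-h_y|>2\tau+\delta\big)\le4b(h_y^*,y)+\Delta+\eta .
\]
We have $2\tau+\delta=c_j\delta$. Integrating in $y$, taking expectations and using \eqref{eq:miss} completes the induction.
\end{proof}

Let $\cF_j$ be the class of Definition~\ref{def:class} on $X_{\le j}$. Freezing the last $k-j$ variables of a member of $\cF$ gives a member of $\cF_j$. Put $\delta_\ell=2^{-\ell}$.

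\begin{lemma}[All scales]\label{lem:multiscale}
Let $1\le j\le k$, $1\le p<\infty$, $L\ge1$ and $\eps=\delta_L$. There are random finite sets $\cC_{j,0}=\{0\},\cC_{j,1},\dots,\cC_{j,L}=:\cC_j$ of functions on $X_{\le j}$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\log|\cC_{j,\ell}|\le H_{j,\ell}:=CL^C\sum_{r=1}^\ell(\delta_r/\eps)^{(j-1)p}\delta_r^{-A_j}$;
\item each member of $\cC_j$ is uniformly within $3c_j\delta_\ell$ of a member of $\cC_{j,\ell}$;
\item $\E\min_{f\in\cC_j}\|G-f\|_{L^p(\mu)}^p\le CL\eps^p$ for every $G\in\cF_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le r\le L$, apply Lemma~\ref{lem:onescale} with $\delta=\delta_r$ and $\eta=\eta_r:=(\eps/\delta_r)^p$, taking for $\cN_i$ all networks of the size allowed by Definition~\ref{def:class}. Since $\delta_r\eta_r\ge\eps^p$, fact \ref{N1} lets us take $S_i\le CL^B\delta_r^{-a_i}$. Call the resulting set $\cD^{(r)}$. Let $\cC_{j,\ell}$ consist of the sums
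\[
f_\ell=\sum_{r=1}^\ell\clip_{[-3c_j\delta_r,\,3c_j\delta_r]}(g_r-g_{r-1}),
\qquad g_0=0,\quad g_r\in\cD^{(r)} .
\]
Counting gives (i), and $|f_L-f_\ell|\le3c_j\delta_\ell$ gives (ii).

For (iii), choose $g_r$ to minimize the measure of $E_r=\{|G-g_r|>c_j\delta_r\}$. Outside $E_1\cup\dots\cup E_\ell$ we have $|g_r-g_{r-1}|\le3c_j\delta_r$ for all $r\le\ell$, so $f_\ell=g_\ell$ there. At a point in no $E_r$, this gives $|G-f_L|\le c_j\eps$. At a point for which $\ell$ is the first index with the point in $E_\ell$, it gives
\[
|G-f_L|\le|G-g_{\ell-1}|+|f_{\ell-1}-f_L|\le4c_j\delta_{\ell-1}=8c_j\delta_\ell .
\]
Hence $\E\|G-f_L\|_{L^p(\mu)}^p\le(c_j\eps)^p+\sum_{\ell=1}^L(8c_j\delta_\ell)^pc_j'\eta_\ell\le CL\eps^p$.
\end{proof}

All lower bounds in Theorems~\ref{thm:bits} and~\ref{thm:data} come from the next construction. It hides many independent bits in a pattern that each fiber meets in only one block.

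\begin{lemma}[Hard families]\label{lem:hard}
Under Assumption~\ref{M2} there is a constant $C_0$ with the following property. Let $\Lambda\ge C_0$, and let $K$ and $\delta$ be powers of two with $1\le K\le2^\Lambda$ and $2^{-\Lambda}\le\delta\le\Lambda^{-C_0}$. Let $M_i$ be the largest power of two not exceeding $\delta^{-a_i}\Lambda^{-2}$, and put $J=K^{k-1}M_1\cdots M_k$. There are $J$ disjoint product sets in $X$, called cells, and maps $G_\theta\in\cFu$ for $\theta\in\{0,1\}^J$, such that:
\begin{enumerate}[label=(\roman*)]
\item the $i$-th factor of each cell has measure at most $C/(KM_i)$;
\item $G_\theta=\delta\sum_{s=1}^J\theta_s\chi_s$, where $0\le\chi_s\le1$ and $\chi_s$ vanishes outside cell $s$;
\item $\mu(\chi_s=1)\ge c/(KJ)$ for every $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale a dyadic subinterval of the interval in Assumption~\ref{M2} to $[0,1]$, and clip. This gives a network $t_i:X_i\to[0,1]$ whose law has a density between $c$ and $C$ on $(0,1)$. With $2^{m_i}=KM_i$, put
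\[
\omega_i=\clip_{[0,1]}\big(2^{m_i+3}\dist(t_i,2^{-m_i}\mathbb Z)-2\big).
\]
The distance is computed by $m_i+1$ iterations of the tent map. Where $\omega_i>0$, the network of \ref{N4} with $\kappa=1/4$ returns the first $m_i$ digits of $t_i$. Both networks have size at most $\Lambda^C$, because $m_i\le C\Lambda$. Read these digits as an address $(b_i,r_i)\in\{0,1\}^{\log K}\times\{1,\dots,M_i\}$.

There is one cell for each choice of $k$ addresses with
\[
b_1\oplus\dots\oplus b_k=0,
\]
where $\oplus$ is bitwise addition modulo $2$. The cell consists of the points that have these addresses and all $\omega_i>0$. There are $J$ cells. Let $\chi_s=\min_i\omega_i$ on cell $s$ and $\chi_s=0$ elsewhere, and define $G_\theta$ by (ii). Since $\omega_i=1$ on a quarter of each dyadic interval of length $2^{-m_i}$, properties (i) and (iii) hold.

It remains to check that $G_\theta\in\cFu$. Freezing the variables other than the $i$-th leaves at most one admissible value of $b_i$. So each $i$-fiber has the form $\delta\min\{z,\omega_i,T(b_i,r_i)\}$, where $z\in[0,1]$ is a constant and $T$ is an equality test on $b_i$ combined with a table of $M_i$ bits. The function $T$ has a circuit with $O(\Lambda+M_i)$ gates. At an accuracy $\delta'\ge\delta$, the empty network approximates the fiber. For $\delta'<\delta$, use \ref{N3} and round $z$. This gives uniform error at most $\delta'$ with size at most
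\[
C\big(\Lambda M_i+\Lambda^C+\log(1/\delta')\big).
\]
If $C_0$ is large, each of the three contributions is at most $\frac13(\delta')^{-a_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
\emph{Upper bound.} Apply Lemma~\ref{lem:multiscale} with $j=k$. Each summand in (i) is a power of $\delta_r\in[\eps,1]$ times a fixed factor, so it is at most $\eps^{-\gamma}$. Thus $H_{k,L}\le CL^C\eps^{-\gamma}$. By (iii) and Markov's inequality, each $G\in\cF$ is within $R=(2CL)^{1/p}\eps$ of $\cC_k$ with probability at least $1/2$.

Take any finite $3R$-separated subset of $\cF$. Some realization of $\cC_k$ approximates at least half of its members within $R$, and these use distinct elements of $\cC_k$. The subset therefore has at most $2^{H_{k,L}+1}$ members. A maximal such subset is a cover, so $H_p(3R;\cF)\le H_{k,L}+1$. Taking the least $L$ for which $3R$ is below the target accuracy proves the bound.

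\emph{Lower bounds.} By the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsybakov}, for $J\geq 8$ the cube $\{0,1\}^J$ contains at least $2^{J/8}$ points at mutual Hamming distance at least $J/8$. By Lemma~\ref{lem:hard}, the corresponding maps $G_\theta$ are at mutual $L^p$ distance at least $c\delta K^{-1/p}$. Hence $H_p(\eps;\cFu)\ge J/8$ whenever $c\delta K^{-1/p}>2\eps$.

Let $\Lambda$ be a large multiple of $\log(1/\eps)$. The choice $K=1$, $\delta\asymp\eps$ gives $J\ge c\,\eps^{-A_k}\Lambda^{-2k}$. The choice $\delta\asymp\Lambda^{-C_0}$, $K\asymp(\delta/\eps)^p$ gives $J\ge K^{k-1}\ge\eps^{-(k-1)p}\Lambda^{-C}$. Together they prove the lower bound for finite $p$.

For $p=\infty$, take $\Lambda=\lfloor(8\eps)^{-1/C_0}\rfloor$ and $K=2^\Lambda$, and let $\delta$ be the largest power of two not exceeding $\Lambda^{-C_0}$. All $2^J$ maps are at mutual distance $\delta\ge4\eps$, and $J\ge2^\Lambda$.
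\end{proof}

\subsection{Proof of Theorem~\ref{thm:data}}\label{sec:proofdata}

The estimator first removes the noise at the observed points. It then replaces the empirical measure by the true measure one level of the tree at a time, starting from the leaves. At level $j$ it refits with a codebook in the first $j$ variables only. This is why the later exponents do not enter the $j$-th term.

\begin{lemma}[Comparison of norms]\label{lem:norms}
Fix a realization of the sets in Lemma~\ref{lem:multiscale} with $p=2$. Let $Z_1,\dots,Z_n$ be independent points of $X_{\le j}$, with average law $P$ and empirical measure $P_n$. There is a random variable $\Delta\ge0$ such that
\[
\|f-f'\|_{L^2(P)}^2\le96\|f-f'\|_{L^2(P_n)}^2+\Delta\qquad\text{for all }f,f'\in\cC_j,
\]
and $\E\Delta\le CL^C\eps^2\big(1+\eps^{-\max\{A_j,2j\}}/n\big)$.
\end{lemma}

\begin{proof}
Put $b=3c_j$ and $d=f-f'$. By Lemma~\ref{lem:multiscale}(ii), $|d|\le2b$, and $d$ is uniformly within $2b\delta_\ell$ of a difference $d_\ell$ of two members of $\cC_{j,\ell}$. Thus
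\[
\{|d|>6b\delta_\ell\}\subseteq\{|d_\ell|>4b\delta_\ell\}\subseteq\{|d|>2b\delta_\ell\}.
\]
Lemma~\ref{lem:dev}, applied to the middle sets, gives variables $\Delta_\ell\ge0$ with $\E\Delta_\ell\le3H_{j,\ell}/n$ such that, for all $f,f'$,
\[
P(|d|>6b\delta_\ell)\le2P_n(|d|>2b\delta_\ell)+\Delta_\ell .
\]
We also have the pointwise inequalities
\[
d^2\le(6b\eps)^2+\sum_{\ell=1}^L(12b\delta_\ell)^2\,\mathbf 1_{\{|d|>6b\delta_\ell\}},
\qquad
\sum_{\ell=1}^L(2b\delta_\ell)^2\,\mathbf 1_{\{|d|>2b\delta_\ell\}}\le\tfrac43d^2 .
\]
Integrating the first against $P$ and the second against $P_n$ proves the comparison, with $\Delta=36b^2\eps^2+144b^2\sum_\ell\delta_\ell^2\Delta_\ell$. Finally, exchanging the order of summation,
\[
\sum_{\ell=1}^L\delta_\ell^2H_{j,\ell}
\le CL^C\eps^2\sum_{r=1}^L(\delta_r/\eps)^{2j}\delta_r^{-A_j}
\le CL^{C+1}\eps^{2-\max\{A_j,2j\}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
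\emph{Upper bound.} If $\rho>1/4$, the zero estimator suffices. Otherwise choose $\eps=2^{-L}$ with $\rho\le\eps^2<4\rho$. Since $\rho\ge1/n_1$, we have $1\le L\le\log n_1$. With $\gamma=\max\{A_k,2k-2\}$, the definition of $\rho$ gives
\begin{equation}\label{eq:budgets}
\eps^{-\max\{A_j,2j\}}\le N_j\quad(1\le j\le k),
\qquad
\sigma^2\eps^{-\gamma}\le\eps^2N_k .
\end{equation}
For the second inequality, use the last term of $\rho$ if $\gamma=A_k$. If $\gamma=2k-2$, use $\sigma\le1$ and the first inequality with $j=k$.

Draw the sets $\cC_1,\dots,\cC_k$ of Lemma~\ref{lem:multiscale}, with $p=2$, independently of the data. Let $\pi_j$ be the empirical measure of the $N_j$ points $Z_v$ of depth $j$, and put
\[
Q_j=\pi_j\times\mu_{j+1}\times\dots\times\mu_k,\qquad Q_0=\mu .
\]
Let $\widehat G_k\in\cC_k$ be the least squares fit to the observations. For $j=k,\dots,1$ and each $t\in X_{j+1}\times\dots\times X_k$, define
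\[
\widehat G_{j-1}(\cdot,t)=\operatorname*{argmin}_{f\in\cC_j}\|f-\widehat G_j(\cdot,t)\|_{L^2(\pi_j)} .
\]
For $j=k$ the variable $t$ is absent. The estimator is $\widehat G_0$. Put $e_j=\E\|\widehat G_j-G\|_{L^2(Q_j)}^2$. We must bound $e_0$.

Let $F_j(\cdot,t)$ be the best $L^2(\mu)$ approximation of $G(\cdot,t)$ in $\cC_j$. The function $F_j$ is independent of the data, and each $Z_v$ has law $\mu$. Lemma~\ref{lem:multiscale}(iii) therefore gives
\begin{equation}\label{eq:oracle}
\E\|F_j-G\|_{L^2(Q_i)}^2=\E\|F_j-G\|_{L^2(\mu)}^2\le CL\eps^2\qquad\text{for all }i,j .
\end{equation}

We first bound $e_k$. Condition on the codebooks and the design, and take norms in $L^2(Q_k)$. The least squares property gives
\[
\|\widehat G_k-G\|^2\le\|F_k-G\|^2+2\sigma N_k^{-1/2}\,\Gamma\,\|\widehat G_k-F_k\|,
\]
where $\Gamma$ is the largest absolute value of at most $|\cC_k|$ standard normal variables. We have $\E\Gamma^2\le C(1+H_{k,L})\le CL^C\eps^{-\gamma}$. The triangle inequality, Young's inequality, \eqref{eq:budgets} and \eqref{eq:oracle} now give $e_k\le CL^C\eps^2$.

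Next we pass from $e_j$ to $e_{j-1}$. Condition on the codebooks and on the tree down to depth $j-1$. The points $Z_v$ of depth $j$ are then independent, with average law $P=\pi_{j-1}\times\mu_j$ (for $j=1$, $P=\mu_1$). By minimality,
\[
\|\widehat G_{j-1}(\cdot,t)-F_j(\cdot,t)\|_{L^2(\pi_j)}\le2\|\widehat G_j(\cdot,t)-F_j(\cdot,t)\|_{L^2(\pi_j)} .
\]
Both functions on the left belong to $\cC_j$. So Lemma~\ref{lem:norms} applies to them for every $t$, with the same $\Delta$. Integrating in $t$ yields
\[
\|\widehat G_{j-1}-F_j\|_{L^2(Q_{j-1})}^2\le384\,\|\widehat G_j-F_j\|_{L^2(Q_j)}^2+\Delta .
\]
By \eqref{eq:budgets}, $\E\Delta\le CL^C\eps^2$. With \eqref{eq:oracle} we obtain $e_{j-1}\le Ce_j+CL^C\eps^2$. After $k$ steps, $e_0\le CL^C\eps^2\le C\rho\log^C(2n_1)$.

\emph{Lower bound.} We use Assouad's method, with $\theta$ uniform on $\{0,1\}^J$ in Lemma~\ref{lem:hard}. Fix a cell $s$ and all bits other than $\theta_s$. Let $P_0,P_1$ be the laws of the data for the two values of $\theta_s$. They agree on the event that no leaf lies in the cell. A leaf in the cell has an ancestor of depth $j$ in the first $j$ factors of the cell. A union bound, and the formula for the divergence between Gaussians, give
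\begin{equation}\label{eq:tv}
\mathrm{TV}(P_0,P_1)\le\min_{j\le k}\frac{CN_j}{K^jM_1\cdots M_j},
\qquad
\mathrm{KL}(P_0\,\|\,P_1)\le\frac{C\delta^2N_k}{\sigma^2K^kM_1\cdots M_k}\quad(\sigma>0).
\end{equation}
Every real $z$ satisfies $z^2+(z-\delta)^2\ge\delta^2/2$. So if $\mathrm{TV}(P_0,P_1)\le1/2$, any estimator has mean squared error at least $\delta^2/8$ at each point where $\chi_s=1$. Summing over the cells gives
\begin{equation}\label{eq:assouad}
\mathcal R(\cFu)\ge c\,\delta^2/K .
\end{equation}

It suffices to match the largest term of $\rho$, which is at least $1/n_1$. Fix a large constant $C_1\ge C_0$, and then let $\Lambda$ be a large multiple of $\log(2n_1)$. Choose powers of two as follows.
\begin{itemize}
\item If the largest term is $N_j^{-2/A_j}$, take $K=1$ and $\delta\asymp N_j^{-1/A_j}\Lambda^{-C_1}$.
\item If it is $N_j^{-1/j}$, take $\delta\asymp\Lambda^{-C_1}$ and let $K$ be a large multiple of $N_j^{1/j}$.
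\item If it is the noise term, take $K=1$ and $\delta\asymp(\sigma^2/N_k)^{1/(A_k+2)}\Lambda^{-C_1}$.
\end{itemize}
In each case $K$ and $1/\delta$ are at most $Cn_1\Lambda^{C_1}\le2^\Lambda$, so Lemma~\ref{lem:hard} applies. Since $M_i\ge\delta^{-a_i}\Lambda^{-2}/2$, the bounds \eqref{eq:tv} and Pinsker's inequality give $\mathrm{TV}(P_0,P_1)\le1/2$. Then \eqref{eq:assouad} gives $\mathcal R(\cFu)\ge c\rho\Lambda^{-C}$.
\end{proof}

The claim on general designs in Remark~\ref{rem:design} follows from the same families, with $\Lambda$ a large multiple of $\log(2N_j)$. For $j<k$, each of the $K^jM_1\cdots M_j$ choices of the first $j$ addresses belongs to equally many cells. With the parameters above, a design that uses at most $N_j$ values of the first $j$ variables leaves at least half of the cells unobserved. Their bits remain uniform given the data, so \eqref{eq:assouad} holds.

\subsection{Proof of Theorem~\ref{thm:compute}}\label{sec:proofcompute}

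\begin{proof}[Proof of part (a)]
We implement one scale of the codebook. Let $\delta$ and $\eta$ be the largest powers of two with $2c_k\delta\le\eps/2$ and $2^p(c_k'+1)\eta\le(\eps/2)^p$. Let the integer $S\le C\eps^{-C}$ bound all the network sizes in Definition~\ref{def:class} for these values.

We round the first $S$ sensors of each variable. A sensor value $e$ is represented by the first $m$ binary digits of $t=(e+1)/4+z$, where $z\in[0,2^{-m})$ is a fixed shift. By \ref{N2}, we can take $m=O(S+\log(1/\delta))$ so that rounding changes each network of size at most $S$ by at most $\delta$. Let $\kappa$ be the largest power of two with $2kS\kappa\le\eta$. For any given $e$, at most two of the $1/\kappa$ shifts $z\in\kappa2^{-m}\mathbb Z\cap[0,2^{-m})$ give $\dist(t,2^{-m}\mathbb Z)<\kappa2^{-m}$. By averaging, there is a shift for which the networks of \ref{N4} round all sensors correctly outside a set of $\mu$-measure at most $\eta$. Fix this shift.

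Let $\cN_i$ consist of the networks of size at most $S$, applied to the rounded sensors and ordered by their codes. Then $G$ is admissible with parameters $(2\delta,\eta)$. Lemma~\ref{lem:onescale} provides a realization of the probes and a function $g\in\cD_k$ with $\mu(|G-g|>2c_k\delta)\le c_k'\eta$.

The function $g$ is specified by the stored networks on $X_1$ and the rounded sensors of the probes. These take polynomially many bits in $1/\eps$. Given them and the rounded sensors of a query, the recursion in Lemma~\ref{lem:onescale} evaluates $g$ by polynomially many network evaluations and minimizations. Each minimization is over strings of length at most $S$, and its objective, the number of misses, is computable in polynomial time by \ref{N2}. The first minimizer can thus be found in polynomial time with an $\NP$ oracle.

If $\NP\subseteq\Ppoly$, the oracle can be replaced by circuits of polynomial size. So a Boolean circuit of polynomial size computes the binary expansion of $g$. Compose the rounding networks with this circuit using \ref{N3}, convert the output digits to a real number, and clip it to $[-1,1]$. The error is at most $2$ everywhere, and at most $2c_k\delta$ outside a set of measure $(c_k'+1)\eta$. Its $L^p$ norm is therefore at most $\eps$.
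\end{proof}

The idea of part (b) is that $\alpha$ and $u$ encode two public keys and the output function displays the shared key. A network for one fiber may contain the secret key of the frozen argument. A network for the whole family must work from the public keys alone.

\begin{proof}[Proof of part (b)]
\emph{The family.} For $n=1,2,4,\dots$, divide $[\frac1{2n},\frac1n]$ into $n$ equal intervals, indexed by $n\le r<2n$. Let $\psi_r$ be the hat function with slopes $\pm1$ supported on interval $r$. It has center $y_r$ and height $h_r=1/(4n^2)$. The measure on $W=U$ is the law of $\sum_r z_r\psi_r$, with independent uniform signs $z_r$. For $\alpha\in W$, put
\[
\beta_r(\alpha)=\clip_{[0,1]}\Big(\frac{\alpha(y_r)}{h_r}+\frac12\Big),
\qquad
\omega_n(\alpha)=\clip_{[0,1]}\Big(2\min_{r\le n}\frac{|\alpha(y_r)|}{h_r}-1\Big).
\]
The function $\omega_n$ is $8n^2$-Lipschitz and reads only sensors of index at most $4n^2+1$. Where $\omega_n>0$, the values $\beta_1,\dots,\beta_n$ are locally constant bits, and they spell an integer $I_n(\alpha)$. Under the chosen measure, $\omega_n=1$ almost surely and $I_n$ is uniform on $\{0,\dots,2^n-1\}$.

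Extend $\mathrm{DH}_n$ by zero outside $\{1,\dots,q_n-1\}^2$, and let $T_n,\dots,T_{2n-1}$ be its $n$ output bits. Fix an integer $D\ge\max\{2,4/a\}$ and define
\[
G[\alpha][u](x)=\sum_{n=2,4,8,\dots}\ \sum_{r=n}^{2n-1}n^{-D}\min\{\psi_r(x),\omega_n(\alpha),\omega_n(u)\}\;T_r\big(I_n(\alpha),I_n(u)\big).
\]
A term is understood to be zero when its minimum is zero. At most one term is nonzero at any $x$.

\emph{Regularity.} The map is $1$-Lipschitz in $x$. Along a segment in $W$, the factor $T_r$ can change only where $\omega_n$ vanishes. Hence each term is Lipschitz in $\alpha$ with constant $8n^{2-D}\le8$. The same holds in $u$.

\emph{Fibers.} At accuracy $\delta$, discard all terms with $n^{-D}\le\delta$. For frozen $(u,x)$, at most one term remains, and it has $n<\delta^{-1/D}$. If it is not identically zero, then $I_n(u)\equiv w_n^j$ for a fixed $j<q_n$. On valid arguments $y$ we then have $\mathrm{DH}_n(y,I_n(u))=y^j\bmod q_n$. Repeated squaring computes this, together with the range check on $y$, with $O(n^3)$ gates. By \ref{N3}, and after rounding the constant $\min\{\psi_r(x),\omega_n(u)\}$, the fiber is uniformly within $\delta$ of a network of size
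\[
O\big(n^3\log n+\log(2/\delta)\big)=O(\delta^{-4/D}).
\]
The fibers in $u$ are symmetric. For frozen $(\alpha,u)$, the remaining terms are $O(\delta^{-1/D})$ truncated hats, each of which takes $O(\log(2/\delta))$ bits. Thus $G\in\cFu$ with all exponents equal to $a$.

\emph{Reduction.} Fix $n$ and put $h=1/(4n^2)$. Let $\Phi$ be a network of size $S$ with $\|\Phi-G\|_{L^2(\mu)}\le\eps:=n^{-D-3}/200$. For $n\le r<2n$, the sets $\{\psi_r\ge h/2\}$ are disjoint intervals of length $h$. We can therefore choose a point $x_r$ in each of them so that
\[
\sum_{r=n}^{2n-1}\E_{\alpha,u}\big|\Phi(\alpha,u,x_r)-G[\alpha][u](x_r)\big|^2\le\eps^2/h .
\]
By Markov's inequality, all $n$ errors are below $n^{-D}h/8$, except with probability at most $64\eps^2n^{2D}/h^3<1/8$. Almost surely, $G[\alpha][u](x_r)$ is $0$ if $T_r=0$ and is at least $n^{-D}h/2$ if $T_r=1$. So comparing the values $\Phi(\alpha,u,x_r)$ with $n^{-D}h/4$ recovers all the bits of $\mathrm{DH}_n$, with a margin of $n^{-D}h/8$.

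Both $I_n(\alpha)$ and $I_n(u)$ lie in $\{1,\dots,q_n-1\}$ with probability at least $1/4$. Conditionally on this event, the failure probability is less than $1/2$. By averaging, we may fix all signs of index greater than $n$, in both arguments, and keep this bound. Each sensor that $\Phi$ reads is then a short dyadic constant, or such a constant times one input sign. By \ref{N2}, rounding each $x_r$ to $O(S+\log n)$ digits changes $\Phi$ by less than the margin. Exact evaluation of $\Phi$ at these $n$ points gives a Boolean circuit of size $C(n+S)^C$ that computes $\mathrm{DH}_n$ on at least half of its inputs. This proves \eqref{eq:cdh}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One-variable scaling laws determine the worst-case parameter and data requirements of an operator family, up to logarithms and without any joint regularity. The exponents add, subject to thresholds caused by families that concentrate on small sets. Under the Diffie--Hellman assumption, the same laws give no polynomial bound on the size of a single feedforward network. The gap between several single operators and one multiple operator network is then polynomial in information and superpolynomial in computation.

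Our estimators use exhaustive search, and our lower bounds concern the whole class of separately approximable maps, so a particular family of equations may be easier. It remains open to find the exact logarithmic factors, to adapt to unknown exponents, and to treat inputs whose law depends on the parameter.

\end{document}
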